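# Coordinated Decoding After Reasoning: Exact Samples, Late Answers, and the Price of Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated decoders spread language-model traces over different answers while keeping each trace an exact sample. Their gain has been reported to disappear when the model reasons before answering. We show that a late answer is not itself an obstacle. For findings marked by the emission of a token, we give a decoder that generates traces sequentially with one model call per token. It needs no previews and no knowledge of where answers occur, and every trace has exactly the model's law.

Performance depends on *commitment*, which measures how firmly the rest of a trace determines a finding. If every valued finding has commitment at most $\kappa$, the decoder, tuned to $\kappa$, attains a $1-4\kappa^{1/3}$ fraction of the best coverage of any coupling. It collects $d$ findings of probability $1/d$ with failure probability $\delta$ in $O(d+\kappa d\log(d/\delta))$ traces. This order is optimal in the worst case, and $(1+o(1))d$ traces suffice when $\kappa\log(d/\delta)\to0$. For a single rare finding, we determine the worst-case work up to an absolute constant. Finally, decoders that only correlate their seeds, including Arithmetic Sampling and QuasiMoTTo, gain asymptotically nothing over independent sampling on some models with $\kappa\to0$.

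## 1 Introduction

Independent samples repeat one another. A finding of probability $1/k$ is missed by $k$ independent traces with probability about $1/e$, although a coupling with the same marginals could include it every time. Arithmetic Sampling and QuasiMoTTo pursue this gap by correlating the random numbers behind the traces (Vilnis et al., 2023; Li et al., 2026). Each trace remains an exact sample, so batch averages remain unbiased.

A recent study of semantic coverage found a limit to this approach (Anonymous, 2026, Sec. 4.1 and App. E.4). Coordination helped when the model named its answer first, but gave no measurable gain when the model wrote a rationale first. Restarting coordination at the answer delimiter did not restore the gain, and 88–95% of parsed answers had already appeared in the rationale.

A reasoning model makes its important choices at positions that vary between traces and are not announced. This raises three questions: **can exact samples be coordinated at unknown positions, what limits the gain, and how many traces are then needed to collect every finding?** We answer them for findings that can be recognized from a prefix and its next token.

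**Coordinating at unknown positions.** We attach randomness to tokens and carry its unused part from one trace to the next. A token that keeps being passed over becomes overdue, wherever its opportunities arise. A reflection keeps every trace exact. The main difficulty is that coordination also makes the rationales dependent, so a long run of them might avoid a finding altogether. We bound this risk for every model, with no loss in trace length or vocabulary size.

**Identifying the limit.** The relevant quantity is a finding's *exposure*: its chance of being emitted along a path that avoids it. For rare findings, the law of the exposure determines the worst-case work up to a constant factor, even for decoders that look ahead. Reaching this limit requires traces to share information. Correlated seeds do not suffice.

**Removing the coupon-collector term.** In the discovery model of Anonymous (2026), each candidate has a fixed class. Checks make duplicates cheaper, but order $d\log d$ candidates must still be encountered. With access to next-token probabilities, the corresponding term is multiplied by the commitment $\kappa$. When $\kappa\log d$ is small, about one trace per finding is enough, with no checks.

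## 2 Late answers and commitment

### 2.1 What a trace supplies

Suppose a question has $d$ equally likely answers. The model writes a rationale that narrows them to a shortlist of $s$, then names one of these uniformly. The decoder knows neither the shortlist nor when the answer will come. If $s=1$, the rationale has already decided. If $s$ is large, a choice remains to be coordinated.

In general, a *model* $P$ gives a distribution $P(\cdot\mid x)$ over a finite vocabulary at each unfinished prefix $x$. Traces have bounded length. A known map assigns each pair of a prefix and a next token a *key* in a finite set $\mathcal U$. By default the key is the token itself, though a coarser map can merge tokens that name the same entity. A trace *supplies* $u$ if it emits a token with key $u$. Write $q_u(x)$ for the total probability of those tokens at $x$.

We generate $k$ traces from models $P_1,\dots,P_k$ fixed in advance. They may be identical or may represent different prompts. A decoder sees them only through next-token queries. It is *exact* if trace $i$ has law $P_i$ for every $i$ and every choice of models.

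Let $\Lambda_u=\sum_iP_i(\text{the trace supplies }u)$. For weights $w_u\ge0$, expected semantic coverage satisfies

$$G=\sum_u w_u\Pr(\text{some trace supplies }u)\le\sum_u w_u\min\{1,\Lambda_u\}.\tag{1}$$

This union bound applies to every coupling, including one designed with full knowledge of the models and weights.

### 2.2 How much the rest of the trace decides

Fix $u$ and run $P_i$ with key $u$ banned, renormalizing at each step. If this run visits unfinished prefixes $x_0,x_1,\dots$, define its *exposure* as

$$\beta_{i,u}=1-\prod_j\bigl(1-q_u(x_j)\bigr).$$

If some $q_u(x_j)=1$, stop with exposure one. A trace avoiding $u$ has original probability equal to its banned probability times this product. Hence $\mathbb E\beta_{i,u}$ is the probability that $P_i$ supplies $u$.

For $\Lambda_u>0$, define the *commitment* and the *discounted mass* by

$$\kappa_u=\frac{\sum_i\mathbb E\beta_{i,u}^2}{\Lambda_u},\qquad \Lambda_u(t)=\sum_i\mathbb E\frac{\beta_{i,u}}{1+t\beta_{i,u}}\ \ge\ \frac{\Lambda_u}{1+t\kappa_u}\quad(t\ge0).\tag{2}$$

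The inequality is Cauchy–Schwarz. Discounted mass credits each path with at most $1/t$ of exposure. In the example, exposure is $0$ or $1/s$, so $\kappa_u=1/s$ however long the rationale is.

## 3 What carried randomness enables

### 3.1 Coordinating without knowing where the answer occurs

The *carry decoder* stores one number $r_u\in(0,1)$ per key. Initially these numbers are independent and uniform. It generates each trace by a race.

**Race from $r$.** Give key $u$ a sequence of alarms. The first is at $-\log(1-r_u)$, and later ones are separated by fresh $\mathrm{Exp}(1)$ gaps. Start a clock $a_u=0$ for each key. At prefix $x$, run every clock $u$ at speed $q_u(x)$ until one reaches its next alarm. Emit a token from $P(\cdot\mid x)$ conditioned on that key, and continue. When the trace ends, let $H$ be the set of supplied keys and put

$$b_u=\min\{r_u,\,1-e^{-a_u}\}.$$

Fix $0<\eta\le1/2$. For each trace, an independent coin selects one of two steps.

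- **Carry step, with probability $1-\eta$.** Race from the stored $r$. For $u\in H$, set $r_u\leftarrow1-b_u$. For $u\notin H$, set $r_u\leftarrow r_u-b_u$.
- **Fresh step, with probability $\eta$.** Race from a new uniform vector, obtaining $H$ and $b$, and then update the stored $r$. For $u\in H$, set $r_u\leftarrow1-b_u$. For $u\notin H$, keep $r_u$ if $r_u<1-b_u$, and otherwise redraw it uniformly from $(0,1-b_u)$.

Every generated trace is returned. Each token costs one model call and one pass over the vocabulary.

**Theorem 1 (coordination at unknown positions).** The carry decoder is exact. For all models, every key $u$ with $\Lambda_u>0$, and every $t>0$,

$$\boxed{\Pr(u\text{ is missed})\le\exp\Bigl(-\frac{\eta t}{10}\bigl[(1-\eta)\Lambda_u(t)-1\bigr]\Bigr),}\tag{3}$$

$$\boxed{\Pr(u\text{ is supplied})\ge(1-\eta)\Bigl(1-\sqrt{5\kappa_u/\eta}\Bigr)\min\{1,\Lambda_u\}.}\tag{4}$$

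In particular, suppose every key of positive weight has commitment at most $\kappa\le1/8$. Then $\eta=\kappa^{1/3}$ attains at least a $1-4\kappa^{1/3}$ fraction of the ceiling in Eq. (1).

The decoder is not told which keys matter. The guarantee for one key places no condition on the others, which may be frequent or fully committed.

The idea is that $r_u$ starts below one and falls by $b_u$ in every carry step that misses $u$. Once these decrements would total one, $u$ must have appeared. The difficult part is to show that they accumulate at their expected rate. Each depends on an entire rationale, and hence on all the other stored numbers. App. B shows that fresh steps make every nonnegative statistic of the traces obey a lower-tail bound comparable to that of $\eta k$ independent samples. Apps. A and C give the rest of the proof.

Fresh steps also protect findings that are not keys. Their traces are independent, so any event $A$ is missed with probability at most $\prod_i(1-\eta P_i(A))$.

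### 3.2 Can any exact decoder do better?

From now on all traces come from one model. A decoder has *work* $n$ if it returns $k\le n$ traces and the prefixes it queries lie along at most $n$ traces. This permits lookahead and counts discarded attempts. The carry decoder has work $k$.

Let $\rho$ be a law on $[0,1]$ with finitely many atoms, rational masses, and mean $p>0$. The *worst case for $\rho$* is the supremum over models, with vocabularies of any size, in which $u$ has exposure law $\rho$. Below, $\beta,\beta_1,\beta_2,\dots$ are independent with law $\rho$.

**Theorem 2 (the price of commitment).** Every exact decoder with $k$ outputs and work $n$ has worst-case miss probability at least

$$\mathbb E\Bigl(1-\frac kn\sum_{j=1}^n\beta_j\Bigr)_+.\tag{5}$$

Let $0<\delta<1/4$ and $L=\log(1/\delta)$, and suppose $pL\le1/2$. The least work $n^*$ for which an exact decoder has worst-case miss probability at most $\delta$ satisfies

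$$\boxed{\frac N8\le n^*\le\lceil42N\rceil,\qquad N=\Bigl(\mathbb E\frac{\beta}{1+L\beta}\Bigr)^{-1}.}\tag{6}$$

The carry decoder with $\eta=1/2$ attains the upper bound for every $\rho$ and $\delta$.

Independent sampling needs about $L/p$ traces, whereas $N\le(1+\kappa_uL)/p$. Commitment thus scales the price of confidence. If exposure is always zero or one, Eq. (5) equals $(1-p)^n$, and independent sampling is optimal.

### 3.3 Can correlated seeds suffice?

A *seeded* decoder draws $k$ seeds from an arbitrary joint law before seeing the model. It generates trace $i$ using only seed $i$ and the next-token distributions at that trace's own prefixes. This class includes Arithmetic Sampling, the lattice, stratified and Sobol versions of QuasiMoTTo, and a lattice restarted at a delimiter.

**Theorem 3 (seeds do not suffice).** Let exposure equal $\kappa$ with rational probability $\alpha\in(0,1)$ and zero otherwise, so that $p=\alpha\kappa$. Every exact seeded decoder has worst-case miss probability at least

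$$(1-\alpha)^{\kappa k}\ge\exp\Bigl(-\frac{kp}{1-\alpha}\Bigr).\tag{7}$$

Take $kp=1$ and let $\alpha,\kappa\to0$. Every seeded decoder then has worst-case success probability at most $1-1/e+o(1)$. The carry decoder succeeds with probability $1-o(1)$ on all these models, with the same work. A better point set cannot close this gap.

### 3.4 How many traces collect every finding?

**Theorem 4 (discovery without checks).** Suppose $d\ge2$ keys each have probability at least $1/d$ per trace and commitment at most $\kappa$. Let $0<\delta<1/4$ and $L_d=\log(d/\delta)$. With probability at least $1-\delta$, the carry decoder supplies all $d$ keys within

$$\boxed{\bigl\lceil42\,d\,(1+\kappa L_d)\bigr\rceil}\tag{8}$$

traces, using $\eta=1/2$. If $\kappa L_d\le1/8$, then $\lceil d(1+34\eta)\rceil$ traces suffice with $\eta=(\kappa L_d)^{1/3}$.

Conversely, suppose $1/\kappa$ and $\kappa d\ge2$ are integers. Every exact decoder with this success guarantee on all such models needs work $\Omega(d(1+\kappa L_d))$.

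In the example of Sec. 2.1, with $\delta$ fixed, shortlists of order $\log d$ already reduce discovery from $d\log d$ traces to $O(d)$. Shortlists of larger order give $(1+o(1))d$.

## 4 Related work

Anonymous (2026) supplies the motivating observation, the coverage formulation, and the discovery question. Its structural theorem selects among given actions by systematic sampling (Madow, 1949). It does not analyze coordination during generation. Vilnis et al. (2023) and Li et al. (2026) give exact seeded decoders, and the latter compare pass@$k$ with the ceiling in Eq. (1). Theorem 1 gives a condition under which that ceiling is approached after arbitrary reasoning. Theorem 3 shows that seeded decoders cannot have this guarantee.

The race is the random time-change construction used in next-reaction simulation (Anderson, 2007). Maginnis et al. (2019) anticorrelate its clocks across simulations. Array-RQMC coordinates chains by sorting their states at each step (L'Ecuyer et al., 2008). Rotor walks carry state between visits, but do not produce exact paths (Holroyd & Propp, 2010). Reflection within a conditional law and reuse of a uniform variable both appear in Monte Carlo methods (Neal, 1998; 2020).

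With one token per trace, our problem is a form of online correlated selection or dependent rounding (Gao et al., 2021; Naor et al., 2023). Near-lossless rounding of small uniform fractions is known (Cohen & Wajc, 2018). Recent schemes use Dirichlet variables and correlated exponential clocks (Harris et al., 2026; Huang et al., 2026). We claim no improvement for that one-step problem. Here each choice changes the later probabilities, and the law of the whole path must be preserved.

App. B follows the usual operator-norm route to Markov-chain concentration (Lezaud, 1998). It replaces the spectral-gap assumption with a comparison between two steps that have the same joint law of record and next state.

## 5 Discussion and conclusion

Late answers can be coordinated almost perfectly when they have low commitment at the token that marks them. Up to a constant factor, the exposure law determines how much work any exact decoder needs for a rare finding in the worst case.

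Several limits remain. The decoder is sequential across traces, and Theorem 3 does not rule out a concurrent decoder with shared state. The improved coverage guarantees concern keys, rather than arbitrary properties of a finished trace. The loss in Theorem 1 is of order $\kappa^{1/3}$, while our lower bound is $\sqrt\kappa/4$ (App. D.2), so this exponent is unresolved. The constants give no useful prediction for batches of four. We ran no experiments, and commitment in real models remains to be measured. The banned run of Sec. 2.2 gives a direct way to do so.

# Appendices

App. A proves exactness, App. B proves concentration, and App. C derives the upper bounds. App. D proves the lower bounds.

## A Every trace is exact

Let $\mu$ be the uniform law on $(0,1)^{\mathcal U}$. The *record* $W$ of a race consists of its tokens and the waiting times between them. It determines $H$ and $b$. Let $\nu_W$ be the product law whose coordinate $u$ equals $1-b_u$ for $u\in H$ and is uniform on $(0,1-b_u)$ otherwise.

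App. C will remove one key from the race. In Apps. A and B we therefore allow the total speed $\sigma(x)=\sum_uq_u(x)$ to be less than one. The trace stops if $\sigma(x)=0$.

**Lemma A1.** Suppose the incoming state has law $\mu$. The following hold for both kinds of step.

1. Given the record so far, the next key is $u$ with probability $q_u(x)/\sigma(x)$. The waiting time is independent of that key and exponential with rate $\sigma(x)$. In particular, $W$ has the same law in both steps.
2. Given $W$, the outgoing state has law $\nu_W$.
3. The outgoing state has law $\mu$.

*Proof.* Consider a race from $r\sim\mu$. Let $Z_u$ be the distance from clock $u$ to its next alarm. We claim that, given the record so far, the $Z_u$ are independent $\mathrm{Exp}(1)$ variables.

This holds initially. If it holds at $x$, the waiting time $\tau=\min_uZ_u/q_u(x)$ and the winning key have the law in part 1. Given both, the remaining distances $Z_u-q_u(x)\tau$ of the other keys are independent $\mathrm{Exp}(1)$ by memorylessness. The winner receives a fresh gap. This proves the claim and part 1.

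At the end, $r_u=b_u$ for $u\in H$. For $u\notin H$,

$$1-r_u=e^{-a_u-Z_u}=(1-b_u)e^{-Z_u}.$$

Thus, given $W$, these coordinates $r_u$ are independent and uniform on $(b_u,1)$. It follows that $\nu_W$ is the conditional law of the vector $1-r$. Since $1-r\sim\mu$,

$$\mathbb E\,\nu_W=\mu.\tag{A1}$$

In a carry step, subtracting $b_u$ makes the coordinates outside $H$ independent and uniform on $(0,1-b_u)$. In a fresh step, the stored state is independent of $W$. Keeping a uniform coordinate when it lies in $(0,1-b_u)$, and redrawing it there otherwise, gives the same law. This proves part 2. Eq. (A1) then gives part 3. ∎

By induction, the state before every trace has law $\mu$. With $\sigma=1$, part 1 shows that trace $i$ has law $P_i$.

## B Concentration without a spectral gap

The state need not mix quickly, because the number stored for a very rare key hardly moves. We instead control the statistics that can be computed from records. Let $W_i$ be the record of trace $i$, and let $I_i$ indicate that it uses a carry step.

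**Lemma B1.** For any bounded measurable functions $f_i\ge0$,

$$\mathbb E\exp\Bigl(-\sum_{i=1}^kI_if_i(W_i)\Bigr)\le\exp\Bigl(-(1-\eta)\sum_{i=1}^k\mathbb E\frac{f_i(W_i)}{1+5f_i(W_i)/\eta}\Bigr).\tag{B1}$$

*Proof.* Fix a step and omit its index. Starting from the same state $r$, perform both kinds of step with independent auxiliary randomness. Write $(W,r^{\rm c})$ for the record and outgoing state of the carry step, and $(\widetilde W,r^{\rm f})$ for those of the fresh step. Define

$$(Kh)(r)=\mathbb E\bigl[(1-\eta)e^{-f(W)}h(r^{\rm c})+\eta h(r^{\rm f})\bigm|r\bigr].$$

By Lemma A1, $K$ is a well-defined operator on $L^2(\mu)$. By the Markov property, the left side of Eq. (B1) is

$$\langle1,K_1\cdots K_k1\rangle\le\prod_i\|K_i\|.$$

Since $|Kh|\le K|h|$, it suffices to bound $\|Kh\|$ for $h\ge0$ with $\|h\|=1$.

**Comparing the two steps.** Take $r\sim\mu$ and set

$$Y=e^{-f(W)}h(r^{\rm c}),\qquad Z=h(r^{\rm f}),\qquad g(W)=\Bigl(\int h^2\,d\nu_W\Bigr)^{1/2},\qquad m=\mathbb Eg(W).$$

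Lemma A1 gives

$$\mathbb Eg^2=1,\qquad \mathbb E[Z^2\mid\widetilde W]=g(\widetilde W)^2,\qquad A:=\mathbb EY^2=\mathbb E[e^{-2f}g^2].$$

The fresh record $\widetilde W$ is independent of $Y$. Conditional Cauchy–Schwarz therefore gives $\mathbb E[YZ\mid\widetilde W]\le\sqrt A\,g(\widetilde W)$. Hence

$$2\,\mathbb E[YZ]\le2\sqrt A\,m\le A+m^2.$$

By Jensen's inequality,

$$\|Kh\|^2\le\mathbb E\bigl((1-\eta)Y+\eta Z\bigr)^2\le(1-\eta)^2A+\eta^2+\eta(1-\eta)(A+m^2)=1-(1-\eta)Q,$$

where, with $\varphi=1-e^{-2f}$,

$$Q=(1-A)+\eta(1-m^2)=\mathbb E\bigl[\varphi g^2+\eta(g-m)^2\bigr].$$

**Bounding $Q$.** Let $\psi(z)=z/(1+z/\eta)$, which is increasing and concave. The minimum of $\varphi y^2+\eta(y-m)^2$ over $y$ is $m^2\psi(\varphi)$. Put $\gamma=\mathbb E\psi(\varphi)$. We then have both

$$Q\ge m^2\gamma\qquad\text{and}\qquad Q\ge\eta(1-m^2).$$

Multiply these by $\eta$ and $\gamma$ respectively and add, obtaining $(\eta+\gamma)Q\ge\eta\gamma$. By concavity,

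$$Q\ge\psi(\gamma)\ge\mathbb E\psi(\psi(\varphi))=\mathbb E\frac{\varphi}{1+2\varphi/\eta}.$$

Finally, $\varphi\ge2f/(1+2f)$ and $2\le1/\eta$, so

$$Q\ge\mathbb E\frac{2f}{1+2f+4f/\eta}\ge2\,\mathbb E\frac{f}{1+5f/\eta}.$$

Using $\sqrt{1-z}\le e^{-z/2}$ and multiplying over the steps proves Eq. (B1). ∎

## C From exposure to coverage

Fix a key $u$ and omit it from $\beta_{i,u}$, $\Lambda_u$ and $\kappa_u$.

### C.1 Silencing one key

Consider a second run in which $u$ has no alarms, although its clock still advances. If this run reaches a prefix with $q_u(x)=1$, end that trace and set $a_u=\infty$. The two runs share all randomness not attached to $u$, including the coins $I_i$.

The silenced run is a carry decoder on the other keys, with total speed $1-q_u(x)$. Lemmas A1 and B1 apply to it, and its traces have the banned laws of Sec. 2.2. Let $B_i=1-e^{-a_u}$ at the end of its $i$th trace. This is a function of that trace's record. Put

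$$S=\sum_iI_iB_i.$$

The variable $S$ is independent of the initial value of $r_u$.

Suppose the real run misses $u$. By induction over the emitted tokens, the two runs have the same records and the same stored numbers for all other keys. Each carry step lowers $r_u$ by $B_i$ and leaves it positive. No fresh step raises it. The initial $r_u$ therefore exceeds $S$. Since that value is uniform,

$$\Pr(u\text{ is missed})\le\mathbb E(1-S)_+.\tag{C1}$$

### C.2 The randomness added by the race

Condition on the tokens of one silenced trace, and write $q_j=q_u(x_j)$. If it stopped at $q_j=1$, then $B=\beta=1$. Otherwise its waiting times $\tau_j$ are independent exponentials of rates $1-q_j$, and $1-B=\prod_je^{-q_j\tau_j}$. We have

$$\mathbb Ee^{-q_j\tau_j}=1-q_j,\qquad\mathbb Ee^{-2q_j\tau_j}=\frac{1-q_j}{1+q_j}.$$

Also $\prod_j(1+q_j)\ge1+\sum_jq_j\ge1+\beta$. In both cases, conditionally on the tokens,

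$$\mathbb EB=\beta,\qquad\mathbb EB^2\le1-2(1-\beta)+\frac{1-\beta}{1+\beta}=\frac{2\beta^2}{1+\beta}\le2\beta^2.$$

For $c\ge0$, Cauchy–Schwarz now gives $\mathbb E[B/(1+cB)]\ge\beta/(1+2c\beta)$, still conditionally. Apply Lemma B1 with $f_i=\theta B_i$ and take $c=5\theta/\eta$. For every $\theta>0$,

$$\mathbb Ee^{-\theta S}\le\exp\bigl(-(1-\eta)\,\theta\,\Lambda(10\theta/\eta)\bigr).\tag{C2}$$

### C.3 Proof of Theorem 1

App. A proved exactness. Since $(1-S)_+\le e^{\theta(1-S)}$, Eqs. (C1) and (C2) with $\theta=\eta t/10$ give Eq. (3).

For Eq. (4), let $\lambda=\mathbb ES=(1-\eta)\Lambda$ and $\varepsilon=\sqrt{5\kappa/\eta}$. We may assume $\varepsilon\le1$. Eq. (2) implies $\Lambda(t)\ge\Lambda(1-t\kappa)$, so

$$\log\mathbb Ee^{-\theta S}\le-\theta\lambda+2\varepsilon^2\lambda\theta^2.$$

Because $S$ is bounded, the left side is $-\theta\lambda+\theta^2\operatorname{Var}(S)/2+O(\theta^3)$. Letting $\theta\downarrow0$ gives $\operatorname{Var}(S)\le4\varepsilon^2\lambda$.

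Put $\ell=\min\{1,\lambda\}$ and note that $\lambda=\ell^2+\ell|1-\lambda|$. Using $\varepsilon^2\le\varepsilon$,

$$\mathbb E|S-1|\le\sqrt{(1-\lambda)^2+4\varepsilon^2\lambda}\le|1-\lambda|+2\varepsilon\ell.$$

By Eq. (C1),

$$\Pr(u\text{ is supplied})\ge\mathbb E\min\{1,S\}=\frac{1+\lambda-\mathbb E|S-1|}{2}\ge(1-\varepsilon)\ell.$$

Since $\ell\ge(1-\eta)\min\{1,\Lambda\}$, Eq. (4) follows. With $\eta=\kappa^{1/3}$, its factor is at least $1-(1+\sqrt5)\kappa^{1/3}\ge1-4\kappa^{1/3}$. Summing over keys with weights $w_u$ completes the proof. ∎

### C.4 The upper bounds in Theorems 2 and 4

Take $\eta=1/2$ and $t=L$ in Eq. (3). If $k\ge42N$, then $\Lambda(L)\ge42$, and the miss probability is at most $e^{-L}$. This proves the upper bound in Eq. (6).

For Eq. (8), take $t=L_d$. Eq. (2) gives $\Lambda_u(L_d)\ge42$ for each of the $d$ keys. Each is missed with probability at most $\delta/d$, and a union bound applies.

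For the sharper bound, take $\eta=(\kappa L_d)^{1/3}\le1/2$ and $t=10L_d/\eta^2$, so that $t\kappa=10\eta$. In this range,

$$1+34\eta\ge\frac{(1+\eta)(1+10\eta)}{1-\eta}.$$

If $k\ge d(1+34\eta)$, Eq. (2) therefore gives $(1-\eta)\Lambda_u(t)\ge1+\eta$. Eq. (3) again bounds each miss probability by $e^{-L_d}=\delta/d$. ∎

## D What exact decoders cannot do

### D.1 Hidden rationales

All three lower bounds use two-token traces, with tokens as keys. The first token $j$, standing for a rationale, is uniform on $\{1,\dots,M\}$. A hidden *type* $z_j$ determines the law of the second token, which comes from a separate alphabet. A query at $j$ reveals only $z_j$.

Fix a finitely supported law on types with rational masses. Let $M\ge n$ be a multiple of their denominators. Under the *independent prior*, types are drawn independently from this law. Under the *balanced prior*, they are a uniformly random arrangement having exactly these frequencies.

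List the types of the distinct rationales queried, in order, and pad the list to length $n$ with unread types. Call the result $Z_1,\dots,Z_n$. The decoder's output is a function of this list and of its own randomness, and those two inputs are independent.

The list is sampled with replacement under the first prior and without replacement under the second. These laws differ by at most $n^2/M$ in total variation, by the chance of repeating an index. Letting $M\to\infty$, a lower bound on failure under the independent prior gives the same bound on the supremum over balanced models. We may therefore use the independent prior below.

### D.2 Proof of Theorem 2

Let the second token be $u$ with probability $z_j$ and a filler otherwise. A balanced model has exposure law exactly $\rho$.

Draw the types independently from an arbitrary law $\pi$ on the support of $\rho$. Let $Y$ count the outputs supplying $u$. Exactness on every realized model gives

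$$\mathbb E_\pi Y=k\,\mathbb E_\pi Z_1=\mathbb E_\pi\Bigl[\frac kn\sum_jZ_j\Bigr].\tag{D1}$$

We apply the classical completeness argument for multinomial counts. Let $C$ count the occurrences of each type in the list. Given $C$, the order of the list is uniform, so

$$\Delta(C)=\mathbb E[Y\mid C]-\frac kn\sum_jZ_j$$

does not depend on $\pi$. Eq. (D1) says that $\sum_c\Delta(c)\binom nc\pi^c=0$ on the whole simplex. This polynomial is homogeneous, so it vanishes on the positive orthant and all its coefficients are zero. Hence $\Delta=0$, and

$$\Pr(Y\ge1\mid C)\le\min\Bigl\{1,\frac kn\sum_jZ_j\Bigr\}.$$

Taking $\pi=\rho$ proves Eq. (5).

**The lower bound in Eq. (6).** Put $v=\mathbb E\min\{\beta,1/L\}$ and $a=\Pr(\beta>1/L)$. Then

$$v\le2/N,\qquad a\le Lv\le Lp\le1/2.$$

All of $\beta_1,\dots,\beta_n$ are at most $1/L$ with probability $(1-a)^n\ge e^{-2nLv}$. Given this event, their expected sum is at most $nv/(1-a)\le2nv$.

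Suppose $n\le N/8$, so that $nv\le1/4$. Since $k\le n$, Eq. (5) is at least

$$e^{-2nLv}(1-2nv)\ge\tfrac12\sqrt\delta>\delta.$$

Thus $n^*>N/8$. ∎

**A loss of order $\sqrt\kappa$.** Take the two-point law of Theorem 3 with $\alpha\le1/2$, and let $n=k=1/p$. For $X\sim\mathrm{Bin}(k,\alpha)$, Eq. (5) equals $\frac\kappa2\mathbb E|X-\mathbb EX|$. Berend and Kontorovich (2013) show that $\mathbb E|X-\mathbb EX|\ge\sqrt{\operatorname{Var}(X)/2}$ whenever $k\ge2$ and $1/k\le\alpha\le1-1/k$. Here $\operatorname{Var}(X)\ge1/(2\kappa)$. The worst-case miss probability is therefore at least $\sqrt\kappa/4$, although the ceiling in Eq. (1) is one.

### D.3 Proof of Theorem 3

Use the same models with types $0$ and $\kappa$. Seed $i$ determines a rationale $J_i$. It also determines an indicator $Y_i$ of whether the trace emits $u$ when that rationale has type $\kappa$.

Exactness on the model whose types are all $\kappa$ gives $\mathbb EY_i=\kappa$. Exactness on the model whose types are all zero shows that a trace almost surely does not emit $u$ after type zero.

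Given the seeds, $u$ is thus missed when every rationale in $\{J_i:Y_i=1\}$ has type zero. This has probability at least $(1-\alpha)^{\sum_iY_i}$. Jensen's inequality gives $(1-\alpha)^{\kappa k}$, and $-\log(1-\alpha)\le\alpha/(1-\alpha)$ completes Eq. (7). ∎

### D.4 The lower bound in Theorem 4

Split the $d$ findings into $D=\kappa d$ shortlists of size $s=1/\kappa$. A type is a uniformly chosen shortlist, and the second token is uniform on it. In a balanced model, every finding has probability $1/d$ and commitment $\kappa$. Each trace supplies one finding, so $n\ge k\ge d$.

An exact decoder almost surely queries every rationale that it returns. Otherwise, changing the unread type would make it return a trace of probability zero with positive probability. It must therefore encounter all $D$ types.

We finish with the standard coupon bound, also used by Anonymous (2026, App. D.3). Let $V$ count the types absent from $Z_1,\dots,Z_n$. Then

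$$v:=\mathbb EV=D(1-1/D)^n\ge D\,4^{-n/D},$$

$$\mathbb EV^2=v+D(D-1)(1-2/D)^n\le v+v^2.$$

Cauchy–Schwarz gives $\Pr(V>0)\ge v/(1+v)$. Failure probability at most $\delta$ therefore forces $v\le2\delta$, and so

$$n\ge D\log_4\frac{D}{2\delta}=\Omega\bigl(D\log(D/\delta)\bigr).$$

Finally,

$$\kappa dL_d=D\log(D/\delta)+D\log s\le D\log(D/\delta)+d.$$

Together with $n\ge d$, this gives $n=\Omega(d(1+\kappa L_d))$. ∎
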